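\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\cA}{{\cal A}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Exponential approximation of symmetric totally positive copulas
by sums of extended FGM terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider copulas obtained by adding $n$ terms
$\theta_i(\max(u,v))\phi_i(u)\phi_i(v)$ to the independence copula.
The case $n=1$ is the extension of the Farlie-Gumbel-Morgenstern family due
to Amblard and Girard. We prove that every symmetric totally positive copula
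can be approximated by such copulas, with smooth densities, up to the uniform
error $6(n2^{-n})^{1/4}$. An exponential bound also holds in total variation
when the target has a totally positive density. Examples show that the
worst-case errors cannot decrease faster than exponentially. With constant
functions $\theta_i$, they are of order $1/n$ and equal to one, respectively.
For symmetric copulas that are totally positive of finite order $r\geq2$, the
worst-case uniform error is $(1+n/r)^{-\Theta(r)}$, and its exact order is
$1/n$ when $r=2$.
\end{abstract}

\section{Introduction}

A bivariate copula is a distribution function on $I^2=[0,1]^2$ whose margins
are uniform, see~\cite{NELSEN}. Basic examples are the independence copula
$\Pi(u,v)=uv$, the upper bound $M(u,v)=\min(u,v)$, and the
Farlie-Gumbel-Morgenstern (FGM) copulas $uv+\theta u(1-u)v(1-v)$,
$|\theta|\leq1$. The latter stay close to $\Pi$, and many of their symmetric
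generalizations take the form
\begin{equation}
\label{eqS}
uv+\sum_{i=1}^n\theta_i\,\phi_i(u)\phi_i(v),
\end{equation}
with real coefficients $\theta_i$. For $n=1$, these are symmetric Sarmanov
copulas, see~\cite{RLUF} and, for a recent account,~\cite{BW}. Larger values
of $n$ cover the symmetric checkerboard and Bernstein copulas~\cite{LMST} and
the symmetric orthogonal expansions of~\cite{AGM}. Strong dependence is
expensive in~(\ref{eqS}): about $1/\eps$ terms are needed to come within
$\eps$ of~$M$.

Amblard and Girard~\cite{AG} keep a single term but let its coefficient vary:
\begin{equation}
\label{eqAG}
uv+\theta(\max(u,v))\,\phi(u)\phi(v).
\end{equation}
Spearman's Rho can then approach one. This is paid for by a singular component
on the diagonal, and the shapes that are available remain very special.
Related one-term perturbations are studied in~\cite{DFU}. A kernel with the same
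product structure on each side of the diagonal appears as the density of the
maximum entropy copula with a given diagonal section~\cite{BDDF}.

We ask how far the device~(\ref{eqAG}) can be pushed when $n$ terms are
allowed. The answer depends on total positivity, whose order two version is
the LCSD property studied in~\cite{AG}. If a symmetric copula is totally
positive of all orders, then $O(\log(1/\eps))$ terms approximate it within
$\eps$, and no singular component is needed. The constant is absolute, so the
bound holds simultaneously for all Gaussian, Clayton, Gumbel, Frank and Joe
copulas with positive dependence, however strong. For these copulas it even
holds in total variation, where no number of terms in~(\ref{eqS}) gives a
nontrivial worst-case bound. We also show that the logarithm cannot be
improved, that LCSD alone brings no gain in order over~(\ref{eqS}), and how
the finite orders interpolate between these two cases.

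To our knowledge, the best previous guarantee for the whole class of symmetric
totally positive copulas is the order $1/n$ of checkerboard approximation.
Fast low-rank approximation is known for matrices with an algebraic structure,
such as Cauchy or positive definite Hankel matrices~\cite{BT}. Our main tool
is an off-diagonal estimate which uses only symmetry and the signs of the
minors, and which does not depend on the size of the matrix.

The family and the main results are presented in Section~\ref{secdef}.
Section~\ref{secdep} establishes the estimate on minors, and
Section~\ref{secapp} derives the upper bounds. The lower bounds come from the
examples of Section~\ref{secsub}. Four lemmas on matrices are gathered in the
appendix.

\section{Definition and basic properties}
\label{secdef}

For $n\geq1$, let $\cA_n$ be the set of copulas of the form
\begin{equation}
\label{eqA}
D(u,v)=uv+\sum_{i=1}^n\theta_i(\max(u,v))\,\phi_i(u)\phi_i(v),
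\end{equation}
where the $\theta_i$ and $\phi_i$ are continuously differentiable on $I$.
Only the sum has to be a copula: the terms are not constrained separately.
Let $\cS_n$ be the sub-family where the $\theta_i$ are constant. We call $D$
{\it smooth} if its generating functions are $C^\infty$ on $I$ and it has a
positive $C^\infty$ density on $I^2$.

A matrix or a function of two real variables is totally positive of order $r$
(TP$_r$) if its minors of order at most $r$ are non-negative, and strictly
TP$_r$ if they are positive. We write TP for TP$_\infty$. By the Cauchy-Binet
formula and its integral version, a composition of TP$_r$ kernels is
TP$_r$~\cite{KARLIN}. Let $\cT_r$ be the set of symmetric copulas which are
TP$_r$ functions on $I^2$, and $\cal D$ the set of symmetric absolutely
continuous copulas with a TP density. By composition,
${\cal D}\subset\cT_\infty$.

Denote by $\mu_C$ the measure associated with $C$, by $d_\infty$ the uniform
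distance, and put $d_\TV(C,D)=\sup_B|\mu_C(B)-\mu_D(B)|$, so that
$d_\infty\leq d_\TV$. The worst-case errors are
$$
E(n,r)=\sup_{C\in\cT_r}\inf_{D\in\cA_n}d_\infty(C,D),\qquad
E_\TV(n)=\sup_{C\in{\cal D}}\inf_{D\in\cA_n}d_\TV(C,D).
$$

\begin{theo}
\label{theo1}
For all $n\geq1$,
$$
\frac{3^{-n}}{48(n+2)^2}\leq E(n,\infty)\leq 6\,(n2^{-n})^{1/4},
\qquad
\frac{3^{-n}}{48(n+2)^2}\leq E_\TV(n)\leq 32\,(n2^{-n})^{1/13}.
$$
\end{theo}

\begin{theo}
\label{theo2}
There are absolute constants $0<a<A$ such that, for all integers $n\geq1$ and
$r\geq2$,
$$
(1+n/r)^{-Ar}\leq E(n,r)\leq(1+n/r)^{-ar}.
$$
Moreover, $1/(576(n+1))\leq E(n,2)\leq1/(2(n+1))$.
\end{theo}

\noindent In both theorems, the upper bounds are obtained with smooth elements
of $\cA_n$, and the lower bounds use no regularity of the generating
functions. The proofs are completed in Subsection~\ref{subsecfin}.

We first identify the structure behind~(\ref{eqA}). The {\it corners} of an
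$m\times m$ matrix $K$ are the submatrices $(K_{ij})_{i\leq t\leq j}$,
$t=1,\dots,m$. Its {\it corner rank} is the largest of their ranks. Two
matrices are said to be {\it within $\eta$} of each other if all their entries
differ by at most~$\eta$.

\begin{prop}
\label{propnec}
Let $D\in\cA_n$ and $t\in I$.
\begin{itemize}
\item[(i)] Every matrix $(D(u_i,v_j))$ with $u_i\leq t\leq v_j$ has rank at
most $n+1$.
\item[(ii)] Let $R_1,\dots,R_m\subset[0,t]$ and $S_1,\dots,S_m\subset[t,1]$ be
two families of non-overlapping intervals. Then $(\mu_D(R_i\times S_j))$ has
rank at most $n+1$. If all the $R_i$ have length $\ell$, then
$\sum_i\mu_D(R_i\times S_i)\leq(n+1)\ell$.
\end{itemize}
If $D\in\cS_n$, the restrictions involving $t$ can be dropped.
\end{prop}
\Proof For $u\leq v$, one has $D(u,v)=uv+\sum_i\phi_i(u)(\theta_i\phi_i)(v)$.
This holds on all of $I^2$ if the $\theta_i$ are constant, and it gives both
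rank bounds. The matrix $(\mu_D(R_i\times S_j)/\ell)$ is substochastic. Its
eigenvalues thus have modulus at most one, and its trace is at most its rank.
\CQFD

Consider a grid $0=t_0<\dots<t_N=1$, $N\geq2$. The {\it node matrix} of a
copula $C$ is $K_{ij}=C(t_i,t_j)-t_it_j$, $1\leq i,j<N$. A checkerboard copula
has a constant density on each cell of the grid. Equivalently, it is equal to
$uv+\sum K_{ij}\beta_i(u)\beta_j(v)$, where $\beta_i$ is the piecewise linear
function equal to one at $t_i$ and to zero at the other nodes. For such
copulas, Proposition~\ref{propnec} has an approximate converse.

\begin{prop}
\label{propconv}
A symmetric checkerboard copula whose node matrix $K$ has corner rank at most
$p$ is a limit in total variation of smooth elements of $\cA_{p+1}$.
\end{prop}
\Proof Let $c$ be its density, and fix $\delta>0$ and $0<\gamma<1$. We proceed
in three steps.

\noindent 1. By Lemma~\ref{lemglue} with $\eta=0$, there are
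$f_i,g_j\in{\mathbb R}^p$ with $|f_i\cdot g_j-K_{ij}|\leq\delta$ for $i\leq j$.
For $z>1$, define $d_{N-1}=0$ and
$$
d_j=f_j\cdot g_{j+1}-f_{j+1}\cdot g_j+z^{-2}d_{j+1},\qquad j=N-2,\dots,1.
$$
Append to the vectors the coordinates $f_{i0}=z^i$ and $g_{j0}=d_jz^{-j-1}$.
The extended vectors satisfy $f_{j+1}\cdot g_j=f_j\cdot g_{j+1}$. The $d_j$
remain bounded as $z\to\infty$, and $|f_{i0}g_{j0}|\leq|d_j|/z$ for $i\leq j$.
For large $z$, we therefore obtain a symmetric matrix $K'$ within $2\delta$ of
$K$ such that
\begin{equation}
\label{eqgen}
K'_{ij}=f_i\cdot g_j\quad\mbox{ whenever } i\leq j+1.
\end{equation}
Replace $f_{il}$ by $f_{il}+\Gamma f_{i0}$ for $l\geq1$, and $g_{j0}$ by
$g_{j0}-\Gamma\sum_{l\geq1}g_{jl}$. This preserves~(\ref{eqgen}), and makes all
the $f_{il}$ positive if $\Gamma$ is large.

\noindent 2. Choose a $C^\infty$ function $h:I\to I$ which fixes each node,
whose derivatives of all orders vanish at the nodes, and such that
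$0\leq h'\leq1+\delta$. Then $\int|h'-1|\leq2\delta$ and each $\beta_i\circ h$
is $C^\infty$. The symmetric function
$$
D(u,v)=uv+\gamma\sum_{i,j}K'_{ij}\,\beta_i(h(u))\beta_j(h(v))
$$
satisfies the boundary conditions of a copula. Its mixed derivative is
$1+\gamma h'(u)h'(v)\sigma(u,v)$, where $\sigma$ is constant on each cell and
tends uniformly to $c-1\geq-1$ as $\delta\to0$. This derivative is positive for
small $\delta$, and tends to $c$ in $L^1$ when $\delta\to0$ and then
$\gamma\to1$.

\noindent 3. For $l=0,\dots,p$, put
$$
\phi_l=\sum_if_{il}\,\beta_i\circ h,\qquad
\theta_l=\frac{\gamma}{\phi_l}\sum_jg_{jl}\,\beta_j\circ h.
$$
One may take $h'>0$ outside the nodes. Then $\phi_l>0$ on $(0,1)$, and
$\theta_l$ is constant on $(0,t_1]$ and on $[t_{N-1},1)$, so that it extends to
a $C^\infty$ function on $I$. When $u\leq v$, only indices $i\leq j+1$
contribute to $D(u,v)$. By~(\ref{eqgen}), $D$ has the form~(\ref{eqA}) with
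these $p+1$ terms.
\CQFD

Let $C_N$ denote the checkerboard copula which agrees with $C$ at the nodes
$(i/N,j/N)$. Linear interpolation of a function with slopes in $[0,1]$ on these
nodes causes an error of at most $1/(4N)$. Interpolating in each variable in
turn yields
\begin{equation}
\label{eqchk}
d_\infty(C,C_N)\leq1/(2N).
\end{equation}

\begin{prop}
\label{propstab}
Let $C$ be a symmetric copula and $\eta>0$. Suppose that each corner of its
node matrix $K$ on the grid $(i/N)$ is within $\eta$ of a matrix of rank at
most $p$. Then there is a symmetric checkerboard copula $C'$ on this grid,
whose node matrix has corner rank at most $p$, such that
$d_\TV(C_N,C')\leq6N^3\eta$.
\end{prop}
\Proof Lemma~\ref{lemglue} provides a symmetric matrix $K'$ of corner rank at
most $p$ within $N\eta$ of $K$. The mixed derivative $\sigma$ of
$\sum K'_{ij}\beta_i(u)\beta_j(v)$ differs from $c_N-1$ by at most
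$\xi=4N^3\eta$, where $c_N$ is the density of $C_N$. Hence
$c'=1+\sigma/(1+\xi)$ is a copula density, with node matrix $K'/(1+\xi)$, and
$\|c'-c_N\|_1\leq\xi+\xi\|c_N-1\|_1\leq3\xi$.
\CQFD

\section{Concepts of dependence}
\label{secdep}

A copula is LCSD when it is TP$_2$. We now show that total positivity of higher
order forces the corners of a symmetric matrix to be nearly of low rank.
Throughout, $k\geq2$ and $b=k(k-1)/2$. For sets $R,S$ of $k$ indices,
$\Delta(R,S)$ is the determinant of the submatrix $K[R,S]$. We write $R<S$ if
$\max R<\min S$.

\begin{theo}
\label{theominor}
Let $K$ be a symmetric TP$_{k+1}$ matrix of any size, with entries in $[0,1]$.
\begin{itemize}
\item[(i)] If $R<S$, then $\Delta(R,S)\leq k^k\,2^{-k(k-1)}$.
\item[(ii)] If $R_1<\dots<R_m$, and $R_m<S_l$ for $l=1,\dots,m$, then
$\min_l\Delta(R_l,S_l)\leq k^{k/2}m^{-b}$.
\end{itemize}
\end{theo}
\Proof We may assume that $K$ has rank at least $k$. The matrix
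$G=(q^{(i-j)^2})$ is strictly TP for $0<q<1$ and tends to the identity as
$q\to0$. By the Cauchy-Binet formula, $GKG$ is TP$_{k+1}$ and strictly TP$_k$.
After rescaling and passing to the limit, it thus suffices to consider a
strictly TP$_k$ matrix $K$.

\noindent 1. We claim that, if $R_1<\dots<R_m=T$, then
\begin{equation}
\label{eqkey}
\sum_{l=1}^m\left(\frac{\Delta(R_l,T)}{\sqrt{\Delta(T,T)}}\right)^{1/b}
\leq\kappa:=k^{k/(2b)}.
\end{equation}
Let $X=R_1\cup\dots\cup R_m$. The matrix $K[X,T]$ has $k$ columns, so it is TP.
Cryer's theorem~\cite{CRYER} states that a square TP matrix is the product of a
lower and an upper triangular TP matrix. Apply it after reversing the order of
the rows and of the columns of $K[X,T]$ and appending zero columns. This gives
$K[X,T]=LY$, where $L$ is TP with $k$ columns, its last $k$ rows $L[T]$ form an
upper triangular matrix, and $Y$ is lower triangular and TP. The matrix
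$K[T,T]=L[T]Y$ is positive definite. By uniqueness of its triangular
factorization, we can rescale the columns of $L$ by positive numbers so that
$L[T]=Y^\top$. Then
$$
\det L[R_l]=\Delta(R_l,T)/\sqrt{\Delta(T,T)}.
$$
The squared Euclidean norm of row $x$ of $L$ is
$K[x,T]K[T,T]^{-1}K[T,x]$. It equals $K_{xx}$ if $x\in T$. Otherwise it is at
most $K_{xx}$, since the principal minor on $T\cup\{x\}$ is non-negative. The
row sums of $L$ are therefore at most $\sqrt k$, and Lemma~\ref{lemsub} applied
to $L/\sqrt k$ gives~(\ref{eqkey}).

\noindent 2. Take $m=2$, $R_1=R$ and $T=S$. The product of the two terms
in~(\ref{eqkey}) is $\Delta(R,S)^{1/b}$. It is at most $\kappa^2/4$, which
proves (i).

\noindent 3. For (ii), take $T=R_m$. By Lemma~\ref{lemcomp} and Hadamard's
inequality, $\Delta(T,S_l)^2\leq\Delta(T,T)\Delta(S_l,S_l)\leq\Delta(T,T)$.
Consequently,
$$
\Delta(R_l,S_l)\leq\frac{\Delta(R_l,T)\Delta(T,S_l)}{\Delta(T,T)}
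\leq\frac{\Delta(R_l,T)}{\sqrt{\Delta(T,T)}}.
$$
The first inequality is Lemma~\ref{lemcomp} for $l<m$, and an identity for
$l=m$. By~(\ref{eqkey}), the right-hand side is at most $(\kappa/m)^b$ for
some~$l$.
\CQFD

\noindent Example~2 below shows that (i) is optimal up to the factor $k^k$.

\begin{coro}
\label{corocorner}
Under the assumptions of Theorem~\ref{theominor}, each corner of $K$ is
\begin{itemize}
\item[(i)] within $k2^{1-k}$ of a matrix of rank at most $k-1$,
\item[(ii)] within $\sqrt k\,m^{-(k-1)/2}$ of a matrix of rank at most $mk-1$,
for every $m\geq1$.
\end{itemize}
\end{coro}
\Proof Repeating a row and the corresponding column preserves the assumptions.
We may thus suppose that the row indices of the corner precede its column
indices. Then (i) follows from Theorem~\ref{theominor}(i) and
Lemma~\ref{lemrank}(i).

For (ii), let $\eta=\sqrt k\,m^{-(k-1)/2}$. Read the rows of the corner from
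the top, and close a group of rows as soon as it contains a minor of order $k$
larger than $\eta^k$. By Theorem~\ref{theominor}(ii), at most $m-1$ groups are
closed. Set aside the last row of each closed group. What remains is at most
$m$ groups to which Lemma~\ref{lemrank}(i) applies. The total rank is at most
$m(k-1)+m-1$.
\CQFD

\section{Upper bounds}
\label{secapp}

\subsection{Uniform distance}

\begin{prop}
\label{propunif}
Let $n\geq1$ and $2\leq r\leq\infty$. With $s=\min(n,r)$,
\begin{equation}
\label{equp1}
E(n,r)\leq6\,(s2^{-s})^{1/4}.
\end{equation}
If $3\leq r\leq n$ and $m=\lfloor n/r\rfloor$, then
\begin{equation}
\label{equp2}
E(n,r)\leq4\,r^{1/8}m^{-(r-2)/8}.
\end{equation}
\end{prop}
\Proof Let $C\in\cT_{k+1}$, and let $(\eta,p)$ be one of the pairs of error and
rank given by Corollary~\ref{corocorner}. We show that smooth elements of
$\cA_{p+2}$ approximate $C$ within $4\eta^{1/4}$.

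Put $x=(6\eta)^{-1/4}$. If $x\leq8$, then $d_\infty(C,\Pi)\leq1/4\leq2/x$.
Otherwise, choose an integer $N\in[x/2,x]$ and apply the corollary to the
matrix $(C(i/N,j/N))$. Each corner of the node matrix of $C$ is then within
$\eta$ of a matrix of rank at most $p+1$. By~(\ref{eqchk}) and
Propositions~\ref{propstab} and~\ref{propconv}, the distance from $C$ to the
smooth elements of $\cA_{p+2}$ is at most
$$
1/(2N)+6N^3\eta\leq2/x<4\eta^{1/4}.
$$
Inequality~(\ref{equp1}) is trivial for $s\leq2$. For $s\geq3$, it follows from
part (i) of the corollary with $k=s-1$, since $\eta\leq4s2^{-s}$ and $p+2=s$.
Inequality~(\ref{equp2}) follows from part (ii) with $k=r-1$, since
$mk+1\leq n$.
\CQFD

\subsection{Total variation}

No fixed grid approximates all of $\cal D$ in total variation. We therefore cut
the diagonal into blocks adapted to the copula. The number of blocks is not
bounded, but it will not affect the corner rank.

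\begin{prop}
\label{proptv}
For all $n\geq1$, $E_\TV(n)\leq32\,(n2^{-n})^{1/13}$.
\end{prop}
\Proof The bound is trivial for $n\leq5$. Let $k=n-4\geq2$, $\eta=k2^{1-k}$ and
$q=\lfloor\eta^{-1/13}\rfloor$. Since $\eta\leq32n2^{-n}$, it is enough to
prove that $E_\TV(n)\leq24\eta^{1/13}$, and we may assume $q\geq2$. Put
$\eps=1/q$ and $N=q^4$, so that $N^3\eta\leq\eps\leq2\eta^{1/13}$.

Let $C\in\cal D$ have density $c$. The Bernstein copulas of $C$ belong to
$\cal D$, by composition with the TP Bernstein basis. Their densities converge
to $c$ in $L^1$, because the underlying operators are $L^1$ contractions which
converge on continuous functions. We may thus assume that $c$ is continuous on
$I^2$. There are four steps.

\noindent 1. {\it Cutting the diagonal.} Let $w(t)=\mu_C([0,t]\times[t,1])$.
For $u\leq t\leq v$, one has $c(u,v)c(t,t)\leq c(u,t)c(t,v)$. Integrating, and
using symmetry,
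$$
w(t)\,c(t,t)\leq\int_0^tc(t,u)\,du\int_t^1c(t,v)\,dv\leq1/4.
$$
Let $\tau_0=0$, and let $\tau_l$ be the first $t>\tau_{l-1}$ such that
$(t-\tau_{l-1})c(t,t)=1/\eps$, or $\tau_l=1$ if there is none. As $c$ is
bounded, this defines finitely many blocks $B_l=[\tau_{l-1},\tau_l]$ covering
$I$. Since $w(\tau_l)\leq\eps(\tau_l-\tau_{l-1})/4$, the mass of $C$ outside the
squares $B_l^2$ is at most $2\sum w(\tau_l)\leq\eps/2$.

\noindent 2. {\it Discretizing a block.} Fix a block $B=[\tau,\tau+\ell]$ and
put $s(x,y)=\ell\,c(\tau+\ell x,\tau+\ell y)$ on $I^2$. This function is
symmetric and TP, its margins are at most one, and $xs(x,x)\leq1/\eps$. With
$J=[\eps,1]$, the inequality $s(x,y)^2\leq s(x,x)s(y,y)$ gives
$s\leq\eps^{-2}$ on $J^2$. Let $\bar s$ be obtained by averaging $s$ on the
cells of the grid $(i/N)$, which has $\eps$ as a node. We claim that
\begin{equation}
\label{eqbar}
\|s-\bar s\|_1\leq10\eps.
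\end{equation}
Let $F_x(y)=\int_0^{\tau+\ell y}c(\tau+\ell x,v)\,dv$, so that
$F_x'(y)=s(x,y)$. For $u<u'$, the TP$_2$ property implies that
$c(u,\cdot)-c(u',\cdot)$ is first non-negative and then non-positive, and its
integral is zero. Hence, for $x<x'$, the function $F_x-F_{x'}$ is non-negative
and unimodal. For a cell $[(i-1)/N,i/N]\subset J$, put
$G_i=F_{(i-1)/N}-F_{i/N}$ and $\zeta_i=\max_JG_i\leq1$. For $x<x'$ in this
cell, we get
$$
\int_J|s(x,y)-s(x',y)|\,dy\leq2\max_J(F_x-F_{x'})\leq2\zeta_i.
$$
Now $G_i$ is $\eps^{-2}$-Lipschitz on $J$, and $\eps^2\zeta_i$ is at most half
the length of $J$. Therefore $\int_JG_i\geq\eps^2\zeta_i^2/2$. Since
$\sum G_i\leq1$, the Cauchy-Schwarz inequality yields
$$
\frac1N\sum_i\zeta_i\leq\left(\frac2{N\eps^2}\right)^{1/2}=\sqrt2\,\eps.
$$
Averaging in $x$ thus moves $s$ by at most $2\sqrt2\,\eps$ in $L^1(J^2)$. The
same holds in $y$, and averaging is a contraction, so that
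$\|s-\bar s\|_{L^1(J^2)}\leq6\eps$. Each of $s$ and $\bar s$ has mass at most
$2\eps$ outside $J^2$, and~(\ref{eqbar}) follows.

\noindent 3. {\it Lowering the rank in a block.} Add the mass missing from each
row of cells of $\bar s$ to the diagonal cell of that row. This produces a
symmetric checkerboard copula $C_B$. With $S(x,y)=\int_0^x\int_0^ys$, one has
at the nodes $x\leq y$
$$
C_B(x,y)-xy=S(x,y)+[x-S(x,1)]-xy.
$$
The function $S$ is symmetric, TP and bounded by one. By
Corollary~\ref{corocorner}(i), each corner of the node matrix of $C_B$ is
within $\eta$ of a matrix of rank at most $k+1$. Proposition~\ref{propstab}
gives a symmetric checkerboard copula $C'_B$, whose node matrix has corner rank
at most $k+1$, with $d_\TV(C_B,C'_B)\leq6\eps$.

\noindent 4. {\it Assembling the blocks.} Let $C'$ be the ordinal sum of the
$C'_B$. It is a symmetric checkerboard copula on the union of the rescaled
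grids. Let $t$ be a node, in the block $B=[\tau,\tau+\ell]$. For
$u\leq t\leq v$, with $x=(u-\tau)/\ell$ and $y=(v-\tau)/\ell$,
$$
C'(u,v)-uv=u(1-v)-\ell\,{\bf1}_B(u){\bf1}_B(v)
\big[x(1-y)-(C'_B(x,y)-xy)\big].
$$
The node matrix of $C'$ thus has corner rank at most $k+3$. By
Proposition~\ref{propconv}, $C'$ is a limit of smooth elements of
$\cA_{k+4}=\cA_n$.

Finally, the mass removed in Step~1 and the total mass added in Step~3 are
equal, and at most $\eps/2$. The errors within the blocks are weighted by their
lengths. The $L^1$ distance between the densities of $C$ and $C'$ is therefore
at most $\eps+10\eps+12\eps$, and
$d_\TV(C,C')\leq12\eps\leq24\eta^{1/13}$.
\CQFD

\section{Sub-families and examples}
\label{secsub}

\subsection{The case of constant functions $\theta_i$}

The following elementary facts are included for comparison. They show that the
exponential rate is due to the argument $\max(u,v)$ introduced in~\cite{AG}.

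\begin{prop}
\label{propconst}
Every symmetric copula $C$ satisfies
$\inf_{D\in\cS_n}d_\infty(C,D)\leq1/(2(n+1))$. Conversely, when $C$ ranges over
the Gaussian copulas with correlation in $(0,1)$,
$$
\sup_C\inf_{D\in\cS_n}d_\infty(C,D)\geq\frac1{16(n+1)},\qquad
\sup_C\inf_{D\in\cS_n}d_\TV(C,D)=1.
$$
\end{prop}
\Proof The node matrix $K$ of $C_{n+1}$ is symmetric of size $n$. Apply Step~2
of the proof of Proposition~\ref{propconv} with $K'=K$, and diagonalize $K$.
This shows that $C_{n+1}$ is a limit of smooth elements of $\cS_n$,
and~(\ref{eqchk}) gives the first bound.

By Proposition~\ref{propnec}, an element of $\cS_n$ gives mass at most
$(n+1)/m$ to the diagonal cells of the grid $(i/m)$. As the correlation tends
to one, the Gaussian copula tends uniformly to $M$, which gives mass $1/m$ to
each of these cells. Large values of $m$ yield the result in total variation.
For $m=2(n+1)$, the masses of some cell under $M$ and $D$ differ by at least
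$1/(2m)$, and this difference is at most $4d_\infty(M,D)$.
\CQFD

\subsection{Examples}

\noindent 1. {\it Classical families.} The kernel $e^{xy}$ is TP. Hence
$\cal D$ contains the Gaussian copulas with correlation in $[0,1)$. It also
contains every Archimedean copula $\psi(\psi^{-1}(u)+\psi^{-1}(v))$ where
$\psi(x)=\int e^{-zx}dF(z)$ is the Laplace transform of a distribution on
$(0,\infty)$. Indeed, with $x=\psi^{-1}(u)$ and $y=\psi^{-1}(v)$, its density is
$$
\frac1{\psi'(x)\psi'(y)}\int z^2e^{-zx}e^{-zy}\,dF(z).
$$
This covers the Clayton, Gumbel, Frank and Joe copulas with positive
dependence. Both upper bounds of Theorem~\ref{theo1} apply to them, whatever
the parameter.

\medskip
\noindent 2. {\it A totally positive copula which is hard to approximate.} Let
$k=n+2$ and $L_1=\big(\binom ji2^{-j}\big)$, with row index $j$ and column
index $i$ in $\{0,\dots,k-1\}$. Let $L_2$ be obtained from $L_1$ by reversing
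both orders, and let $L$ be the $2k\times k$ matrix formed by $L_1$ above
$L_2$. This is the matrix of de Casteljau's midpoint subdivision. Each round of
that algorithm, including the final duplication of the middle point, is a
non-negative bidiagonal matrix. Hence $L$ is TP.

The rows of $L$ sum to one. If $Z$ is binomial with parameters $k$ and $1/2$,
column $i$ sums to $2{\mathbb P}(Z>i)$ in $L_1$ and to $2{\mathbb P}(Z\leq i)$
in $L_2$. Thus $LL^\top/(4k)$ is the matrix of cell masses of a checkerboard
copula $C\in\cal D$ on the grid $(i/2k)$. Its block on $[0,1/2]\times[1/2,1]$
is $B=L_1L_2^\top/(4k)$.

Row $i$ of $L_1^{-1}$ has entries $(-1)^{i-j}\binom ij2^j$, whose absolute
values sum to $3^i$. Therefore
$$
\sum_{i,j}|(B^{-1})_{ij}|\leq4k\sum_{i=0}^{k-1}3^{k-1-i}\,3^i=4k^23^{k-1}.
$$
For $D\in\cA_n$, the corresponding block is singular by
Proposition~\ref{propnec}, and it is within $4d_\infty(C,D)$ of $B$. By
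Lemma~\ref{lemrank}(ii),
\begin{equation}
\label{eqlow1}
d_\TV(C,D)\geq d_\infty(C,D)\geq\frac{1}{16k^23^{k-1}}
=\frac{3^{-n}}{48(n+2)^2}.
\end{equation}
Note also that $LL^\top$ has entries in $[0,1]$ and that
$\det(L_1L_2^\top)=2^{-k(k-1)}$, to be compared with
Theorem~\ref{theominor}(i).

\medskip
\noindent 3. {\it An Archimedean copula of finite order.} Let $n\geq r\geq2$,
$m=2n+3$, $W=10n$ and $\delta=r^{-1}(r/(2eW))^{2r}$. For $x\geq0$, define
$$
\omega(x)=\frac{e^{-2rx}}m\sum_{|l|\leq n+1}\cos(2\pi lx),\qquad
g(x)=\frac1{1+x}+\delta\,\omega(x).
$$
One has $|\omega^{(j)}(x)|\leq W^je^{-2rx}$ for all $j$. Consider the symmetric
matrix
$$
H_{ij}(x)=\frac{(-1)^{i+j}(1+x)^{i+j+1}}{i!\,j!}\,g^{(i+j)}(x),
\qquad0\leq i,j<r.
$$
Since $(1+x)^{2r}e^{-2rx}\leq1$ and $W^i/i!\leq(eW/r)^r$, it is within
$4^{-r}/r$ of the Pascal matrix $\big(\binom{i+j}i\big)$. The latter is
$PP^\top$ with $P=\big(\binom ij\big)$, and the squares of the entries of
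$P^{-1}$ sum to $\sum_{i<r}\binom{2i}i<4^r$. Its smallest eigenvalue thus
exceeds $4^{-r}$, so that $H(x)$ is positive definite.

In particular, $g>0$ and $g''>0$. As $g$ tends to zero, $\psi=g/(1+\delta)$
generates a strict Archimedean copula. Moreover,
$\det(g^{(i+j)}(x))_{0\leq i,j<s}>0$ for all $x$ and $s\leq r$. This implies
that $g(x+y)$ is TP$_r$, see~\cite{KARLIN}, Chapter~2, Theorem~2.6. The copula
therefore belongs to $\cT_r$, as does the Clayton copula generated by
$1/(1+x)$.

Let $\eps>E(n,r)$, and put $x_i=i/m$ and $y_j=2-j/m$ for $1\leq i,j\leq m$, so
that $x_i\leq1\leq y_j$. By Proposition~\ref{propnec}(i), each of the matrices
$(\psi(x_i+y_j))$ and $(1/(1+x_i+y_j))$ is within $\eps$ of a matrix of rank at
most $n+1$. Hence $(\delta\,\omega(x_i+y_j))$ is within $3\eps$ of a matrix of
rank at most $2n+2<m$. But it equals $\delta e^{-4r}$ times the identity.
Lemma~\ref{lemrank}(ii) gives $3m\eps\geq\delta e^{-4r}$, whence
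\begin{equation}
\label{eqlow2}
E(n,r)\geq\frac1{11nr}\left(\frac r{402\,n}\right)^{2r}.
\end{equation}

\medskip
\noindent 4. {\it An LCSD copula.} Let $X,Y$ be independent and uniform on $I$.
The pair $U=\max(X^{3/2},Y^3)$, $V=\max(X^3,Y^{3/2})$ has the copula
$$
C(u,v)=\min(u^{2/3},v^{1/3})\min(u^{1/3},v^{2/3})=\min(u,v,(uv)^{2/3}).
$$
It is symmetric, and TP$_2$ as a product of TP$_2$ functions. The jump of
$\partial C/\partial u$ at $v=\sqrt u$ shows that
${\mathbb P}(V=\sqrt U\,|\,U)=1/3$. Divide $[1/4,1/2]$ into $6(n+1)$ intervals
$R_i$ of length $\ell=1/(24(n+1))$, and let $S_i\subset[1/2,1]$ be the image of
$R_i$ under the square root. Then $\mu_C(R_i\times S_i)\geq\ell/3$ for all $i$.
For $D\in\cA_n$, Proposition~\ref{propnec}(ii) gives
$\mu_D(R_i\times S_i)\leq\ell/6$ for some $i$. Consequently,
\begin{equation}
\label{eqlow3}
d_\infty(C,D)\geq\ell/24=1/(576(n+1)).
\end{equation}

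\subsection{General case}
\label{subsecfin}

\noindent{\bf Proof of Theorem~\ref{theo1}: } Combine~(\ref{equp1}),
Proposition~\ref{proptv} and~(\ref{eqlow1}).
\CQFD

\noindent{\bf Proof of Theorem~\ref{theo2}: } The bounds on $E(n,2)$ come from
Proposition~\ref{propconst} and~(\ref{eqlow3}). Put $\Lambda=r\log(1+n/r)$. We
have to show that $a\Lambda\leq-\log E(n,r)\leq A\Lambda$.

If $n\leq r$, then $\Lambda\geq n\log2$, and the second inequality follows
from~(\ref{eqlow1}). If $n\geq r$, then $\Lambda\geq r\max(\log2,\log(n/r))$,
and it follows from~(\ref{eqlow2}). For the first inequality, there are three
cases.
\begin{itemize}
\item[(i)] If $n<16r$, then $\Lambda\leq3s$ with $s=\min(n,r)$. We conclude
by~(\ref{equp1}) for large $s$, and by $E(n,r)\leq1/4$ for the remaining
values.
\item[(ii)] If $r<32$, Proposition~\ref{propconst} gives
$E(n,r)\leq1/(n+1)\leq e^{-\Lambda/32}$.
\item[(iii)] If $n\geq16r$ and $r\geq32$, then $m=\lfloor n/r\rfloor$ satisfies
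$4r^{1/8}\leq2^{r/8}\leq m^{r/32}$ and $m^2\geq1+n/r$. By~(\ref{equp2}),
$E(n,r)\leq m^{-r/16}\leq e^{-\Lambda/32}$.
\CQFD
\end{itemize}

\noindent{\bf Remark.} By Theorem~\ref{theo1}, the number of terms required to
approximate all of $\cT_\infty$ within $\eps$ lies between
$(1-o(1))\log_3(1/\eps)$ and $(4+o(1))\log_2(1/\eps)$. We have not determined
the best constant, nor the exact exponent of $n$ in $E(n,r)$ for fixed
$r\geq3$. Tail dependence coefficients are not continuous for $d_\infty$ or
$d_\TV$, and they vanish for the smooth approximants built here.

\section*{Appendix: Auxiliary lemmas}

The first lemma is the usual realization of quasiseparable
matrices~\cite{DV}, with errors controlled by successive projections as in the
tensor-train algorithm~\cite{OSE}.

\begin{lemm}
\label{lemglue}
Suppose that each corner of an $m\times m$ matrix $K$ is within $\eta\geq0$ of
a matrix of rank at most $p$. For all $\delta>0$, there are
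$f_i,g_j\in{\mathbb R}^p$ such that $|f_i\cdot g_j-K_{ij}|\leq m\eta+\delta$
whenever $i\leq j$.
\end{lemm}
\Proof Let $P_t$ be the orthogonal projector onto the row space $W_t$ of the
approximation of the $t$-th corner. For $i\leq t$, the vector
$x_{it}=(K_{ij})_{j\geq t}$ satisfies $\|x_{it}-P_tx_{it}\|^2\leq m\eta^2$.
Denoting by $\pi$ the deletion of the first coordinate, define
$z_{ii}=P_ix_{ii}$ and $z_{it}=P_t\pi z_{i,t-1}$ for $t>i$. The decomposition
$$
x_{it}-z_{it}=(x_{it}-P_tx_{it})+P_t\pi(x_{i,t-1}-z_{i,t-1})
$$
is orthogonal, so that $\|x_{it}-z_{it}\|^2\leq m^2\eta^2$ by induction. The
first coordinate of $z_{ij}$ is thus within $m\eta$ of $K_{ij}$. Embedding each
$W_t$ in ${\mathbb R}^p$, we can write this coordinate as
$\gamma_j^\top A_jA_{j-1}\cdots A_{i+1}\alpha_i$ with $p\times p$ matrices
$A_t$. A small perturbation makes the $A_t$ invertible, at the cost of an error
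$\delta$. With $G_j=A_j\cdots A_2$ and $G_1$ the identity, take
$f_i=G_i^{-1}\alpha_i$ and $g_j=G_j^\top\gamma_j$.
\CQFD

For $k=3$, the next lemma is a form of the cube root inequality for triangles
that underlies Blaschke's affine length~\cite{BLA}. The link between total
positivity and corner cutting is classical, see~\cite{GM,MP}.

\begin{lemm}
\label{lemsub}
Let $k\geq2$ and $b=k(k-1)/2$. Let $L$ be a TP matrix of size $mk\times k$ with
row sums at most one, and let $L_1,\dots,L_m$ be its consecutive square blocks.
Then $\sum_l(\det L_l)^{1/b}\leq1$.
\end{lemm}
\Proof We may assume that $L$ has rank $k$. By smoothing on both sides as in
Theorem~\ref{theominor}, we may then take $L$ strictly TP. Scaling up the rows,
we may also take it stochastic. A stochastic matrix has determinant at most
one, which settles $m=1$. Let $m\geq2$ and argue by induction.

\noindent 1. Let $y_1,\dots,y_k$ be the rows of $L_m$, and $F_d$ the span of
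the first $d$ of them. For $1\leq i\leq j\leq k$ and $d=k-j+i$, the space $F_d$
contains a unique vector $X_{ij}$ supported on $\{i,\dots,j\}$ whose
coordinates sum to one. For $i\leq l\leq j$, its $l$-th coordinate is
proportional to the minor of $y_1,\dots,y_d$ on the columns
$\{1,\dots,i-1,l,j+1,\dots,k\}$, and is thus positive. If $i<j$, the vectors of
$F_{d+1}$ supported on $\{i,\dots,j\}$ form a plane, spanned by $X_{i+1,j}$ and
$X_{i,j-1}$. Therefore
$$
X_{ij}=p_{ij}X_{i+1,j}+(1-p_{ij})X_{i,j-1},\qquad0<p_{ij}<1.
$$
Let $P$ have rows $X_{11},X_{12},\dots,X_{1k}$, and let $Q$ have rows
$X_{1k},X_{2k},\dots,X_{kk}$. These stochastic matrices are lower and upper
triangular, with $\det P=\prod_{i<j}p_{ij}$ and $\det Q=\prod_{i<j}(1-p_{ij})$.
Each product has $b$ factors. By the arithmetic-geometric mean inequality,
\begin{equation}
\label{eqamgm}
(\det P)^{1/b}+(\det Q)^{1/b}\leq1.
\end{equation}

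\noindent 2. The first $d$ rows of $Q$ span $F_d$, so that $L_m=HQ$ with $H$
lower triangular and with row sums equal to one. For $i\geq j$, the minor of
$L_m$ on rows $\{1,\dots,j-1,i\}$ and columns $\{1,\dots,j\}$ is
$H_{11}\cdots H_{j-1,j-1}H_{ij}Q_{11}\cdots Q_{jj}$. By induction on $j$,
$H_{ij}>0$. Thus $H$ is stochastic and $\det L_m\leq\det Q$.

\noindent 3. Let $L'$ have blocks $L_1P^{-1},\dots,L_{m-1}P^{-1}$. Its rows sum
to one. Take $s$ of these rows, coming from the rows $x_1,\dots,x_s$ of $L$ in
this order, and the consecutive columns $i,\dots,j$, where $s=j-i+1$. The
corresponding minor of $L'$ is
$$
\det(X_{11},\dots,X_{1,i-1},x_1,\dots,x_s,X_{1,j+1},\dots,X_{1k})/\det P.
$$
The first $i-1$ vectors form a triangular block with positive diagonal in the
first $i-1$ columns, and vanish elsewhere. The last $k-j$ vectors form a basis
of $F_{k-j}$. It has the same orientation as $y_1,\dots,y_{k-j}$, since both
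bases have a positive minor on the columns $j+1,\dots,k$. The minor of $L'$ is
therefore a positive multiple of the minor of $L$ on the rows
$x_1,\dots,x_s,y_1,\dots,y_{k-j}$ and the columns $i,\dots,k$.

By Fekete's criterion (\cite{PINKUS}, Chapter~2), a matrix whose minors on
consecutive rows and columns are all positive is strictly TP. The induction
hypothesis thus applies to $L'$ and gives
$\sum_{l<m}(\det L_l)^{1/b}\leq(\det P)^{1/b}$. Step~2 and~(\ref{eqamgm})
conclude the proof.
\CQFD

The third lemma is a known type of inequality between products of minors,
see~\cite{SKA}. We give a proof because only order $k+1$ is available here.

\begin{lemm}
\label{lemcomp}
Let $K$ be TP$_{k+1}$ and strictly TP$_k$. If $R<R'$ and $S<S'$ are sets of $k$
indices, then $\Delta(R,S')\Delta(R',S)\leq\Delta(R,S)\Delta(R',S')$.
\end{lemm}
\Proof For $0\leq i\leq k$, let $R^i$ consist of the $k-i$ smallest elements of
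$R$ and the $i$ largest elements of $R'$. Define $S^j$ likewise and put
$a_{ij}=\Delta(R^i,S^j)>0$. By Sylvester's identity,
$a_{ij}a_{i+1,j+1}-a_{i,j+1}a_{i+1,j}$ is the product of a minor of order $k-1$
and a minor of order $k+1$. Hence
$a_{ij}a_{i+1,j+1}/(a_{i,j+1}a_{i+1,j})\geq1$. Multiply these inequalities over
$0\leq i,j<k$.
\CQFD

Part (i) of the last lemma is the maximal volume principle of~\cite{GT}.

\begin{lemm}
\label{lemrank}
Let $B$ be a real matrix and $\eta>0$.
\begin{itemize}
\item[(i)] If all minors of order $k$ of $B$ have absolute value at most
$\eta^k$, then $B$ is within $\eta$ of a matrix of rank at most $k-1$.
\item[(ii)] If $B$ is invertible and within $\eta$ of a singular matrix $B'$,
then $\eta\sum_{i,j}|(B^{-1})_{ij}|\geq1$.
\end{itemize}
\end{lemm}
\Proof (i) Let $\nu_j$ be the largest absolute value of a minor of order $j$,
with $\nu_0=1$, and $\nu_j=0$ if there is no such minor. Let $j\leq k-1$ be the
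smallest integer with $\nu_{j+1}\leq\eta^{j+1}$. Then $\nu_j\geq\eta^j$. If
$j=0$, take the zero matrix. Otherwise, let $B[R,S]$ attain $\nu_j$. Each
nonzero entry of $B-B[\cdot,S]B[R,S]^{-1}B[R,\cdot]$ is, up to sign, a minor of
order $j+1$ divided by $\nu_j$. Its absolute value is thus at most $\eta$.

(ii) If $B'x=0$ with $x\neq0$, take $\ell^1$ norms in $x=B^{-1}(B-B')x$.
\CQFD

\end{document}
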